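# Property Checking with Near-Optimal and Near-Minimal Error Characterization for Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** On-the-fly property checking describes the misbehaviors of a recurrent neural network (RNN) by a deterministic finite automaton (DFA) learned from queries. The theorem of Mayr, Yovine and Visca bounds the error of this DFA in terms of the number of tests it fails, but does not bound that number. We strengthen the theorem with a guarantee relative to the best $n$-state description. The black-box language is arbitrary, and words of length at most $\ell$ are drawn by a known $m$-state sampler. For every fixed $d$, our algorithm returns a DFA with $\tilde O(nm\ell)$ states and error at most $\tilde O(\ell^{1/d})\,\mathrm{opt}_n+\epsilon$, where $\mathrm{opt}_n$ is the least error of an $n$-state DFA. The running time is quasi-polynomial. Up to logarithmic factors, $nm\ell$ is the worst-case size of the best DFA unrolled along the sampler. The test-based bound and the certainty of reported violations are retained. In particular, leveled automata can be agnostically learned under product distributions with subpolynomial loss in both size and error.

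**Keywords:** recurrent neural networks; agnostic learning; automata learning; black-box explainability

## 1. Introduction

Neural sequence classifiers are used where their mistakes matter, and their weights say little about those mistakes. When a network violates a requirement, a single counterexample seldom tells an engineer what to repair. A small automaton describing most of the violating inputs is more useful, because it can be drawn, simulated and model-checked.

Mayr, Yovine and Visca [1] obtain such automata as follows. The violations of an RNN $C$ form a language $\Psi(C)$, for instance $C\cap\overline P$ for a property $P$. They learn this language with Bounded-$L^*$, a version of Angluin's algorithm [2] that stops at a state budget $n$. Their main theorem has two parts. First, an output that fails $k$ tests is a probably approximately correct (PAC) [3] approximation of $\Psi(C)$, with an explicit error bound $\tilde\epsilon(k)$. Second, a nonempty output or a failed test proves that the requirement is violated.

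This theorem measures the automaton that happens to be returned. When $\Psi(C)$ is not a small regular language, it allows $k$ to be large even if some $n$-state DFA describes $\Psi(C)$ almost perfectly. Sharper tail inequalities cannot close this gap. One needs an *agnostic* guarantee [4], which compares the output with the best $n$-state DFA. One also needs the output to remain a small DFA.

These two demands pull in opposite directions. Exhaustive search meets both, in time exponential in $n$. Merging similar prefixes one position at a time keeps the automaton small, but may pay for the irregularity of the black-box at each of the $\ell$ positions.

This paper makes two contributions. First, we give a quasi-polynomial learner that reduces the factor $\ell$ to $\tilde O(\ell^{1/d})$ for any fixed $d$, while the size of its output stays almost linear in $n$ (Theorem 1). Second, we derive a property checker that has this guarantee together with both conclusions of [1] (Theorem 2). There are two costs relative to [1]: the running time on faulty networks is quasi-polynomial, and the distribution must come from a known sampler. We show that some restriction on the distribution is necessary.

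Section 2 fixes the learning model. Section 3 develops the tools. Section 4 presents the algorithm and the main results. Section 5 examines special cases and limits. Section 6 discusses related work, and Section 7 concludes.

## 2. Probably Approximately Correct Learning

Let $F\subseteq\Sigma^*$ be an arbitrary language, accessible through membership queries. For a distribution $\mathcal D$ and a DFA $A$, put

$$\mathcal E(A)=\mathbb P_{x\sim\mathcal D}[x\in A\oplus F],\qquad \mathrm{opt}_n=\min\{\mathcal E(B): B\text{ has at most }n\text{ states}\}.$$

We call $A$ an $(\eta,\delta)$-approximation of $F$ if $\mathcal E(A)\le\eta$ with probability at least $1-\delta$. A *divergence* is a test word in $A\oplus F$. For $\epsilon,\delta\in(0,1)$, the bound of [1] is $\tilde\epsilon(k)=\max_{1\le i\le n}\phi_i(k)$, where

$$\mu_i=\Big\lceil\frac{i\ln2-\ln\delta}{\epsilon}\Big\rceil,\qquad \phi_i(k)=\frac{\mu_i\epsilon+\ln\binom{\mu_i}{k}}{\mu_i-k},\qquad \phi_i(\mu_i)=\infty .$$

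We use its one-test case.

**Lemma 1** (After [1]). *Let a fixed DFA $A$ have $k$ divergences among $\mu_1$ independent words. Then $\mathcal E(A)\le\phi_1(k)$ with probability at least $1-\delta/2$.*

**Proof.** Let $k^*$ be the largest integer with $\phi_1(k^*)<\mathcal E(A)$. If there is none, the claim is trivial. Otherwise, failure requires $k\le k^*$, which has probability at most $\binom{\mu_1}{k^*}e^{-\mathcal E(A)(\mu_1-k^*)}\le e^{-\mu_1\epsilon}\le\delta/2$. $\square$

An *$(m,\ell)$-sampler* is an automaton with $m$ states and deterministic transitions. At each step it stops or emits a symbol, with known probabilities that may depend on its state and on the time. It emits at most $\ell$ symbols. For example, choosing a length in $\{0,\dots,\ell\}$ from any known law, and then independent symbols, needs only $m=1$. From now on, $\mathcal D$ is generated by such a sampler, with $\ell\ge2$. Running time counts arithmetic operations, random draws and queries.

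Logarithms are binary. Fix an integer $1\le d\le\log\ell$, and put

$$N=\max\{4,\,nm\ell|\Sigma|/\epsilon\},\qquad \beta=\lceil(\log\ell)/d\rceil,\qquad b=2^\beta,\qquad \bar\ell=b^d .$$

Then $b\le2\ell^{1/d}$ and $\ell\le\bar\ell\le2^d\ell$. We pad all words with blanks to length $\bar\ell$. Let $f$ be $+1$ on the padded words of $F$ and $-1$ on the others.

A *position* $p$ consists of a time and either a sampler state or the mark "stopped". It determines the law of the remaining symbols. Words of probability zero are ignored throughout. Let $H_p$ be the $L_2$ space of real functions of the remaining symbols. For $r\in H_p$ and a word $x$, the *residual* $r_x\in H_{px}$ is $r_x(y)=r(xy)$. If $x$ is drawn from $p$ up to any stopping time, then $\mathbb E\|r_x\|^2=\|r\|^2$.

For the analysis, fix an optimal $n$-state DFA $B$, which ignores blanks. Let $Q$ be the set of pairs formed by a position and a state of $B$. Write $sx$ for the element of $Q$ reached from $s\in Q$ on the word $x$. The algorithm knows only the bound

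$$|Q|\le\bar n:=n(m+1)(\bar\ell+1).$$

Finally, for a large absolute constant $c_0$, put

$$L=\lceil c_0d^3\log N\rceil,\quad \Lambda=L^9,\quad \theta=\Lambda^{-d}/4,\quad G=(\Lambda/\theta)^d,\quad \epsilon'=\epsilon/16 .$$

Since $\log(4G\bar n/\epsilon')=O(d^2\log L+\log N)$, we can choose $c_0$ so that

$$\beta\le L,\qquad 4G\bar n/\epsilon'\le2^L. \tag{1}$$

The constants hidden in $O(\cdot)$ in the proof of Proposition 1 are absolute and do not depend on $c_0$.

## 3. Black-Box Approximation by Layered Automata

### 3.1. Diagrams and Regret

The learner maintains a probabilistic automaton, which we call a *diagram*. At each position $p$ it has a finite set of *nodes*. These are functions in $H_p$, and $K_p$ denotes their convex hull. At time $\bar\ell$ the nodes are the constants $\pm1$. Every other node $h$ is stored by writing each $h_a$ as a convex combination of the nodes at $pa$. Initially, the only node at each earlier position is the constant $-1$, so there are at most $2\bar n$ nodes. Nodes are added but never changed.

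For $r\in H_p$, define

$$e(r)=\min_{h\in K_p}\|r-h\|^2,\qquad \lambda(r)=e(r)-\mathbb E_a\,e(r_a).$$

For a stopping time $T$, the *regret* is $R(r,T)=e(r)-\mathbb E\,e(r_x)$, where $x$ is drawn from $p$ up to $T$. We use two kinds of stopping times:

- $R(r,t)$ refers to a fixed time $t$.
- $R(r,s,S)$ refers to the first time at which the run from $s\in Q$ is outside the set $S\subseteq Q$.

All functions $r$ used below take values in $[-2,2]$, so $e$, $\lambda$ and $R$ are at most $9$.

**Lemma 2.** *For every diagram and stopping time $T$:*

1. *$\lambda\ge0$, and $R(r,T)$ is the expected sum of $\lambda(r_x)$ over the prefixes $x$ that end before $T$.*
2. *$R(r',T)\le2R(r,T)+2\|r-r'\|^2$ for all $r,r'\in H_p$.*
3. *If adding nodes turns $e,R$ into $e',R'$, then $R(r,T)-R'(r,T)\le e(r)-e'(r)$.*

**Proof.**

1. Every $h\in K_p$ has $h_a\in K_{pa}$, which gives $\lambda\ge0$. The sum telescopes.
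2. Let $K^T$ be the set of $h\in H_p$ with $h_x\in K_{px}$ for every word $x$ at which $T$ stops. This set is closed and convex, contains $K_p$, and satisfies $\mathrm{dist}^2(r,K^T)=\mathbb E\,e(r_x)$. Let $h$ and $h^T$ be the projections of $r$ onto $K_p$ and $K^T$. The projection inequality gives $\|h^T-h\|^2\le R(r,T)$. Put $u=r'-r$. The function $\mathrm{dist}^2(\cdot,K^T)$ is convex with gradient $2(r-h^T)$ at $r$, and $e(r')\le\|r+u-h\|^2$. Therefore
$$R(r',T)\le R(r,T)+2\langle h^T-h,u\rangle+\|u\|^2\le2R(r,T)+2\|u\|^2 .$$
3. Adding nodes cannot increase $\mathbb E\,e(r_x)$. $\square$

Let $\nu_{s,S}(q)$ be the probability that the run from $s$ visits $q$ and stays in $S$ up to and including $q$.

For $r$ and $s$ at the same position and a later time $t$, consider the functions $g$ such that $g_x$ depends only on $sx$ whenever $x$ ends at time $t$. They form a subspace. Let $V(r,s,t)$ be the squared distance from $r$ to this subspace. It measures the information about $r$ that $B$ has discarded by time $t$. The projection onto the subspace is a conditional expectation, so it preserves the range $[-2,2]$.

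For $g$ in this subspace, $g_x$ also depends only on $q=sx$ at all earlier times, and we denote it by $g_q$. If all states of $S$ have time less than $t$, Lemma 2(1) gives

$$R(g,s,S)=\sum_{q\in S}\nu_{s,S}(q)\,\lambda(g_q). \tag{2}$$

### 3.2. Averaged Residuals

Divide a time interval $[t,t')$ into $b$ equal *blocks* $[t_J,t_{J+1})$, $0\le J<b$. Let $r$ be a function at time $t$, and let $x$ be a word from $t$ to $t_J$. The binary expansion of $J$ splits $x$ into pieces $x_1\cdots x_u$, with $u\le\beta$, whose numbers of blocks are decreasing powers of two.

A *candidate* for $x$ is drawn as follows. Start with $c=r$. For $l=1,\dots,u$, draw $\beta$ independent words $y$ of length $|x_l|$ from the position where $x_l$ starts, and replace $c$ by the average of the residuals $c_y$. The draw is abandoned if some $y$ ends at a different position from $x_l$.

Given $s\in Q$ at the position of $r$, call the candidate *faithful* if, for every $l$, all these words lead from $sx_1\cdots x_{l-1}$ to $sx_1\cdots x_l$. The learner cannot recognize faithful candidates, but it will draw enough candidates to meet one.

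**Lemma 3.** *Let $V=V(r,s,t')$. For each $J$, draw $x$ from $t$ to $t_J$, and then draw a candidate $c$ for $x$ conditioned on being faithful. Put $V_J=\mathbb E\,V(c,sx,t_{J+1})$. Then*

$$\sum_{J}V_J\le3V,\qquad \mathbb E\|c-r_x\|^2\le6\beta^2V\quad\text{for each }J.$$

**Proof.** For a dyadic union of blocks $I$, let $(c,\sigma)$ be the faithful candidate and the state at its start. Let $V_I$ be the expectation of $V(c,\sigma,\text{end of }I)$.

Let $I$ have halves $I'$ and $I''$, ending at times $\tau'$ and $\tau''$. The candidate $c'$ at the start of $I''$ comes from $c$ by one more averaging step, over $I'$. Condition on $(c,\sigma)$. Draw $y$ over $I'$, and put

$$\sigma'=\sigma y,\qquad M=\mathbb E[c_y\mid\sigma'],\qquad V'=V(c,\sigma,\tau')=\mathbb E\|c_y-M\|^2 .$$

Let $g$ attain $V(c,\sigma,\tau'')$. Since $g_y$ depends only on $\sigma'$,

$$V(c,\sigma,\tau'')=V'+\mathbb E\|M-g_y\|^2\ge V'+\mathbb E\,V(M,\sigma',\tau'').$$

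Given $\sigma'$, the function $c'$ is the average of $\beta$ independent copies of $c_y$. Hence $\mathbb E[c'\mid\sigma']=M$ and $\mathbb E\|c'-M\|^2=V'/\beta$. As $V(\cdot,\sigma',\tau'')$ is the squared norm of an orthogonal projection,

$$\mathbb E\,V(c',\sigma',\tau'')\le\mathbb E\,V(M,\sigma',\tau'')+V'/\beta .$$

These inequalities give $V_{I'}+V_{I''}\le(1+1/\beta)V_I$. So the sum of the $V_I$ at any depth is at most $(1+1/\beta)^\beta V\le3V$, which proves the first claim.

Unconditionally, $\mathbb E\|c'-c_y\|^2=(1+1/\beta)V_{I'}\le6V$. Passing to a random residual preserves mean squared distance. The second claim therefore follows from the triangle inequality over at most $\beta$ averaging steps. $\square$

### 3.3. Sharing States between Starting Points

Solving a block separately from many starting points would multiply the number of states at each level of a recursion. The next lemma shows how to avoid this. A few starting points take care of the heavily shared states, and the others need only their nearly private ones.

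**Lemma 4.** *Let $S\subseteq Q$, and let $\sigma$ be a random state of $Q$ at a fixed time. There are sets $S_i(\sigma)\subseteq S$, for $0\le i\le4L$, such that*

$$\mathbb E|S_i(\sigma)|\le2L^5\,2^{-i}|S| \tag{3}$$

*and the following holds. If each $X_i$ is a list of $2^i$ independent copies of $\sigma$, then with probability at least $1-2^{-L}$, for all $q\in S$,*

$$\mathbb E\,\nu_{\sigma,S}(q)\le3\sum_{i=0}^{4L}2^{-i}\sum_{\sigma\in X_i}\nu_{\sigma,S_i(\sigma)}(q)+13L\,2^{-L}. \tag{4}$$

**Proof.** Put $S_0(\sigma)=S$. For $i\ge1$, process the states $q\in S$ in order of time. Let $\alpha_\sigma(q)$ be the probability that the run from $\sigma$ visits $q$ with all earlier states in $S_i(\sigma)$. Call $\vartheta\in\{1,\frac12,\dots,2^{-2L}\}$ *popular* if

$$\mathbb P_\sigma[\vartheta/2<\alpha_\sigma(q)\le\vartheta]\ge L^42^{-i}.$$

Let $\vartheta(q)$ be the largest popular value, or $2^{-2L}$ if there is none. Put $q$ in $S_i(\sigma)$ exactly when $\alpha_\sigma(q)>\vartheta(q)$. This event is covered by at most $2L$ unpopular ranges, which proves (3).

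Let $z_\sigma(q)=\alpha_\sigma(q)\mathbf 1[\alpha_\sigma(q)\le\vartheta(q)]$. Splitting runs at their first state outside $S_i(\sigma)$ gives

$$\nu_{\sigma,S}=\nu_{\sigma,S_i(\sigma)}+\sum_{q\in S}z_\sigma(q)\,\nu_{q,S}. \tag{5}$$

Write $\mathrm{av}_i$ for the average over $X_i$. If $q$ has a popular value, then $z_\sigma(q)/\vartheta(q)$ lies in $[0,1]$ and has mean at least $L^42^{-i-1}$. By Chernoff's bound, each of $\mathrm{av}_i\,z_\sigma(q)$ and $\mathrm{av}_{i-1}\,z_\sigma(q)$ is within a factor $1\pm1/(12L)$ of their common mean, except with probability $2e^{-L^2/1728}$. If $q$ has no popular value, then $z_\sigma(q)\le2^{-2L}$. Outside the exceptional events, both cases give

$$\mathrm{av}_i\,z_\sigma(q)\le\Big(1+\frac1{4L}\Big)\mathrm{av}_{i-1}\,z_\sigma(q)+2^{-2L}.$$

Average (5) over $X_i$ and over $X_{i-1}$, and use $|S|\le2^L$. Pointwise on $S$, we obtain

$$\mathrm{av}_i\,\nu_{\sigma,S}\le\mathrm{av}_i\,\nu_{\sigma,S_i(\sigma)}+\Big(1+\frac1{4L}\Big)\mathrm{av}_{i-1}\,\nu_{\sigma,S}+2^{-L}.$$

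By Hoeffding's bound, $\mathbb E\,\nu_{\sigma,S}(q)\le\mathrm{av}_{4L}\,\nu_{\sigma,S}(q)+2^{-L}$, except with probability $\exp(-2^{2L+1})$. There are $O(L2^L)$ exceptional events, so their total probability is at most $2^{-L}$ for large $L$. Unrolling the recurrence, with $(1+1/(4L))^{4L}\le3$, gives (4). $\square$

## 4. On-the-Fly Property Checking for RNN

### 4.1. Refine: An Algorithm for Learning Small DFA from RNN

The learner uses two numerical operations, both with accuracy $2^{-2L}$. The first estimates $e(r)$, or an expectation of such values over a random prefix. The second computes a *backup* of $r$, which is a new node $h$ with

$$\|r-h\|^2\le\mathbb E_a\,e(r_a)+2^{-2L}.$$

To implement them, we sample suffixes and estimate all inner products among the function to be approximated and the nodes at its position. This approximates the objective uniformly over the simplex of convex coefficients. We then minimize the empirical convex quadratic, once per symbol in the case of a backup. Nodes are evaluated by dynamic programming, and every $r$ that occurs is an average of at most $\beta^{\beta d}$ residuals of $2f$. Each operation thus takes time polynomial in $2^L$, $\beta^{\beta d}$, the size of the diagram and the logarithm of its inverse failure probability. Until Theorem 1, we assume that all operations are accurate.

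The call $\mathrm{Refine}_j(r,\pi)$ works on the interval $[t,t')$, where $t$ is the time of $r$ and $t'=t+b^j$. It adds nodes only at times in this interval. The parameter $\pi\ge2^{-L}$ is the *price* of a node. For $j\ge1$, let

$$\rho_J=\mathbb E_x\,R(r_x,t_{J+1})$$

be the current regret of block $J$, where $x$ is drawn from $t$ to $t_J$. The call $\mathrm{Estimate}(J)$ returns a number in $[\rho_J+\pi,\rho_J+3\pi]$.

**Algorithm 1:** Refine

```
Refine_j(r, π):
 1  if j = 0: add a backup of r and return
 2  for J = b−1 down to 0:
 3      W ← 1;  ρ̂ ← Estimate(J)
 4      while a coin with success probability min{1, 4Wπ/ρ̂} fails:
 5          W ← 2W
 6          repeat
 7              ρ̂₀ ← ρ̂
 8              Sweep_j(r, J, π + ρ̂₀/W)
 9              ρ̂ ← Estimate(J)
10          until ρ̂ ≥ ρ̂₀/2

Sweep_j(r, J, κ):
11  for i = 0,…,4L: draw a list X_i of 2^i independent words from t to t_J
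12  repeat
13      for every i and every x in X_i, do 2^(3Lβ²) trials:
14          draw a candidate c for x (skip the trial if it is abandoned)
15          run Refine_{j−1}(c, 2^i κ/θ) on a copy of the diagram
16          v ← number of nodes added to the copy
17          if v ≥ 1 and the estimated decrease of e(r_x) is ≥ 2·2^i κ v:
18              replace the diagram by the copy
19  until a whole pass accepts no trial
```

A sweep accepts a group of nodes only if it pays for itself at one sampled prefix. Prefixes in longer lists face higher prices, matching Lemma 4. The random stopping rule in line 4 distributes nodes among the blocks without knowing where $B$ needs them.

### 4.2. Analysis of the Approximation Error of Refine

**Proposition 1.** *Run $\mathrm{Refine}_j(r,\pi)$ on any diagram, with $0\le j\le d$ and $\pi\ge2^{-L}$. Let $v$ be the number of nodes added, and let $R_0$ be the value of $R(r,t')$ before the call. Fix a state $s$ at the position of $r$, and a set $S\subseteq Q$ of states with times in $[t,t')$. Then*

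$$\pi\,\mathbb Ev\le20L^2R_0+\pi, \tag{6}$$

*and, after the call,*

$$\mathbb E\,R(r,s,S)\le\Lambda^j\big(b\,V(r,s,t')+\theta R_0+\theta^{-j}\pi|S|\big). \tag{7}$$

**Proof.** We use induction on $j$. For $j=0$, one node is added. The regret in (7) is then zero if $s\notin S$, and at most $2^{-2L}\le\pi$ otherwise.

Let $j\ge1$. Note that $\kappa\ge\pi$, so prices do not decrease in recursive calls.

*Step 1: the number of nodes.* By the accuracy of the estimates, an accepted trial decreases $e(r_x)$ by at least $2^i\kappa v$. A rejected trial decreases it, on the copy, by at most $3\cdot2^i\kappa v$.

Let $\rho(x)$ be the value of $R(r_x,t_{J+1})$ at the start of a sweep. The sweep adds no nodes at time $t_{J+1}$. Hence this regret never increases during the sweep, and $e(r_x)$ can decrease by at most $\rho(x)$ in total. The sweep therefore adds at most

$$\frac1\kappa\sum_i2^{-i}\sum_{x\in X_i}\rho(x)$$

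nodes. This number is at most $45L2^L$, which also bounds the number of passes, up to one. Its expectation given the past is at most $5L\rho_J/\kappa\le5LW$.

A coin can fail only if $4W\pi<\hat\rho\le9+3\pi$, so each block has at most $2L$ doublings. Every unsuccessful test in line 10 halves $\hat\rho$, which stays in $[\pi,9+3\pi]$. So each doubling is followed by at most $2L$ sweeps, and a block has at most $4L^2$ sweeps.

Let $\rho_J^*$ be the value of $\rho_J$ when block $J$ ends. Consider a coin with success probability less than one. Then $\hat\rho>4\pi$, so $\rho_J\ge\hat\rho/4$, and the success probability times $\rho_J$ is at least $W\pi$. Now $\mathbb E\rho_J^*$ is the expected sum of these products over all coins tossed. Each failed coin is followed by at most $2L$ sweeps with parameter $2W$. Hence

$$\pi\,\mathbb E\sum_{\text{sweeps of }J}W\le4L\,\mathbb E\rho_J^*. \tag{8}$$

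Blocks are processed backwards, so $\rho_J^*$ is also the value of $\rho_J$ at the end of the call. These values telescope to the final $R(r,t')$, and thus

$$\sum_J\rho_J^*\le R_0. \tag{9}$$

The bound of $5LW$ expected nodes per sweep, together with (8) and (9), proves (6).

*Step 2: the effect of one sweep.* Let $g$ attain $V=V(r,s,t')$, and let $S^J$ be the part of $S$ in block $J$. For $x$ drawn from $t$ to $t_J$, write $\sigma=sx$, and put

$$I_J=\mathbb E_x\,R(g_\sigma,\sigma,S^J).$$

This is zero if $S^J$ is empty, so assume $|S^J|\ge1$. Condition on the past at the start of a sweep, and let $\rho$ be the value of $\rho_J$ at that moment. With $V_J$ as in Lemma 3, we claim that after the sweep

$$\mathbb E\,I_J\le O(L)\Big(L^2V+\Lambda^{j-1}\big(bV_J+L^2\theta\rho+L^5\theta^{-j}\kappa|S^J|\big)\Big). \tag{10}$$

Apply Lemma 4 to $S^J$ and $\sigma$. For $x\in X_i$, write $U=S_i(\sigma)$ and $\pi'=2^i\kappa/\theta$. Suppose that $U\ne\emptyset$. For a trial with candidate $c$, let $R'$ denote regret on the resulting copy, and let $v'$ be the number of nodes added to that copy. Define

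$$Y=2R'(c,\sigma,U)+2\|c-r_x\|^2+3\theta\pi'v'.$$

By Lemma 2(3) and then Lemma 2(2),

$$\text{if the trial is rejected, then }R(r_x,\sigma,U)\le Y. \tag{11}$$

Before any trial, Lemma 2(2) gives $R(c,t_{J+1})\le2\rho(x)+2\|c-r_x\|^2$. Apply (6) and (7) at level $j-1$, and use $L^2\Lambda^{j-1}\theta\le1$ and $|U|\ge1$. Given the history before the trial, and given that $c$ is faithful, the expectation of $Y$ is then at most

$$y_i(x):=O(1)\Big(\mathbb E_c\|c-r_x\|^2+\Lambda^{j-1}\big(b\,\mathbb E_cV(c,\sigma,t_{J+1})+L^2\theta\rho(x)+\theta^{-j}2^i\kappa|U|\big)\Big).$$

Here $\mathbb E_c$ is taken over faithful candidates for $x$. The quantity $y_i(x)$ does not change during the sweep.

Call $x$ *typical* if, for each of its pieces, the transition between the two end states of that piece has probability at least $2^{-2L}$. Since $|Q|\le2^L$, a random $x$ is atypical with probability at most $\beta2^{-L}$. For typical $x$, a candidate is faithful with probability at least $2^{-2L\beta^2}$. By Markov's inequality, each trial is therefore faithful with $Y\le2y_i(x)$ with conditional probability at least $2^{-2L\beta^2-1}$.

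The probability that this never happens among the trials for $x$ in a given pass is at most $\exp(-2^{L-1})$. There are $2^{O(L)}$ pairs of a pass and a sampled word. In the last pass, all trials are rejected and the diagram is the final one. By (11), with probability at least $1-2^{-L}$, the sweep ends with

$$R(r_x,\sigma,S_i(\sigma))\le2y_i(x)\quad\text{for all }i\text{ and all typical }x\in X_i .$$

This inequality is trivial when $S_i(\sigma)$ is empty.

Now multiply (4) by $\lambda(g_q)\in[0,9]$, computed on the final diagram, and sum over $q$. This is legitimate although the diagram depends on the samples, because (4) is a pointwise inequality that does not involve the diagram. By (2) and Lemma 2(2), except with probability $2\cdot2^{-L}$,

$$I_J\le3\sum_i2^{-i}\sum_{x\in X_i}\Big(4y_i(x)+2\|r_x-g_\sigma\|^2+9\cdot\mathbf 1[x\text{ atypical}]\Big)+O(L2^{-L})|S^J| .$$

Take expectations, using Lemma 3, inequality (3), and $\mathbb E\|r_x-g_\sigma\|^2=V$. The factor $2^i$ in $y_i(x)$ cancels against the factor $2^{-i}$ in (3). The exceptional events, the atypical words and the last term contribute $O(L^22^{-L})|S^J|\le O(L^2)\kappa|S^J|$. This proves (10).

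*Step 3: the effect of a block.* Let $I_J^*$ be the value of $I_J$ when the block ends. It does not change afterwards. Its expectation is the expected sum, over all coins tossed, of the success probability times the current $I_J$.

At the first coin, Lemma 2 gives $I_J\le2\rho_J+2V$. The contribution of this coin is thus at most $8\pi+2V$.

Every later coin directly follows a sweep with $\hat\rho\ge\hat\rho_0/2$. Its success probability is therefore at most

$$\omega=\min\{1,\,8W\pi/\hat\rho_0\},$$

a number determined before that sweep. We may thus multiply (10) by $\omega$ and sum over all sweeps of the block. We have $\omega\le1$, $\omega\kappa\le9\pi$ and $\omega\rho\le8W\pi$. There are at most $4L^2$ sweeps, so (8) yields

$$\mathbb E\,I_J^*\le O(L^8)\Big(V+\Lambda^{j-1}\big(bV_J+\theta\,\mathbb E\rho_J^*+\theta^{-j}\pi|S^J|\big)\Big). \tag{12}$$

*Step 4: summation.* For $q\in S^J$ we have $\nu_{s,S}(q)\le\mathbb E_x\,\nu_{sx,S^J}(q)$. By (2), the final diagram satisfies $R(g,s,S)\le\sum_JI_J^*$. Lemma 2(2) then gives $R(r,s,S)\le2\sum_JI_J^*+2V$. Sum (12) over the $b$ blocks, using $\sum_JV_J\le3V$ and (9). We obtain

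$$\mathbb E\,R(r,s,S)\le O(L^8)\,\Lambda^{j-1}\big(bV+\theta R_0+\theta^{-j}\pi|S|\big).$$

For large $c_0$, the factor $O(L^8)$ is at most $\Lambda$. This proves (7). $\square$

The factor $b$ is paid additively at each level of the recursion. Only logarithmic factors multiply, and this is the source of the improvement over $\ell=b^d$.

**Theorem 1.** *Let $\mathcal D$ be given by an $(m,\ell)$-sampler, and let $1\le d\le\log\ell$. There is an algorithm that, for every language $F$, uses membership queries to compute a DFA $A$ with at most*

$$nm\ell\,(\log N)^{O(d^2)}$$

*states such that, with probability at least $1-\delta$,*

$$\mathcal E(A)\le\ell^{1/d}(\log N)^{O(d)}\,\mathrm{opt}_n+\epsilon .$$

*Its running time is $N^{O(d^2\log^2\ell)}\log^2(2/\delta)$.*

**Proof.** At time $\bar\ell$ we have $e(\pm2)=1$. So $R:=R(2f,\bar\ell)$ equals $e(2f)-1$, and initially $R\le8$. Let $s_0$ be the initial state of $Q$, and let $f_B$ be the $\pm1$ indicator of $B$. Then

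$$V:=V(2f,s_0,\bar\ell)\le\|2f-2f_B\|^2=16\,\mathrm{opt}_n .$$

Perform $\lceil\log(8/\epsilon')\rceil$ rounds. In each round, compute $\hat R\in[R+\epsilon',R+2\epsilon']$ and call

$$\mathrm{Refine}_d\big(2f,\ \hat R/(4G\bar n)\big).$$

The price is at least $2^{-L}$ by (1). Apply Proposition 1 with $S$ the set of all states before time $\bar\ell$. Given the past, a round adds at most $80L^2G\bar n+1$ nodes in expectation, and

$$\mathbb E\,R^{\rm new}\le b\Lambda^dV+\frac R4+\frac{\hat R}4\le b\Lambda^dV+\frac R2+\frac{\epsilon'}2 .$$

After the last round, $\mathbb ER\le2b\Lambda^dV+2\epsilon'$. The expected number of nodes is $O(L^3G\bar n)=nm\ell(\log N)^{O(d^2)}$.

Compute a convex combination $h$ of the initial nodes with $\|2f-h\|^2\le e(2f)+\epsilon'$. Choose an initial node according to its coefficients. Independently, for each node and symbol, choose one successor according to the stored coefficients. This gives a deterministic automaton. Choices at different times are independent, so its expected output on a padded word $x$ is $h(x)$. To obtain a DFA $A$ over $\Sigma$, accept at a node exactly when reading blanks from it leads to $+1$, and send undefined transitions to a rejecting sink.

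Pointwise, $(2f-h)^2=(1+|f-h|)^2\ge1+2|f-h|$. Consequently,

$$\mathbb E\,\mathcal E(A)=\tfrac12\,\mathbb E|f-h|\le\tfrac14(\mathbb ER+\epsilon')\le8b\Lambda^d\,\mathrm{opt}_n+\epsilon'.$$

By Markov's inequality, with probability at least $1/2$, the size and the error are both at most four times these bounds on their expectations.

By Step 1 of Proposition 1, each call of Refine makes at most $2^{O(\beta^2L)}$ direct recursive calls. The whole execution therefore takes time $2^{O(d\beta^2L)}=N^{O(d^2\log^2\ell)}$. Within this bound we can make all numerical operations accurate simultaneously with probability $9/10$. Couple the execution with one in which every inaccurate answer is corrected, and abort it if it exceeds the time bound. It then succeeds with probability at least $2/5$.

Repeat the execution $O(\log(2/\delta))$ times, and discard the outputs that exceed the size bound. Estimate the errors of the others within $\epsilon/4$ on fresh words. Return the best one, or the empty DFA if none remains. With probability at least $1-\delta$, its error is at most $32b\Lambda^d\,\mathrm{opt}_n+\epsilon$. Finally, $b\le2\ell^{1/d}$ and $L=O(\log^4N)$. $\square$

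### 4.3. Characterization of the Error Incurred by the RNN

The checker takes $F=\Psi(C)$ and first draws $\mu_1$ words. If none belongs to $\Psi(C)$, it returns the empty DFA and $k=0$. Otherwise it stores a violating word and runs the algorithm of Theorem 1 with confidence parameter $\delta/2$. It then returns the stored word, the learned DFA $A$, and the number $k$ of divergences of $A$ on $\mu_1$ fresh words.

**Theorem 2.** *For every $C$, every $\Psi(C)$ and every $(m,\ell)$-sampler, the output of the checker satisfies the following.*

1. *$A$ is an $(\tilde\epsilon(k),\delta)$-approximation of $\Psi(C)$.*
2. *If $A\ne\emptyset$ or $k>0$, then $\Psi(C)\ne\emptyset$, and a word of $\Psi(C)$ is returned.*
3. *$A$ has at most $nm\ell(\log N)^{O(d^2)}$ states and is an $\big(\ell^{1/d}(\log N)^{O(d)}\mathrm{opt}_n+\epsilon,\ \delta\big)$-approximation of $\Psi(C)$.*

*If $C$ satisfies the requirement, the checker makes only $\mu_1$ queries.*

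**Proof.**

1. Apply Lemma 1 to each of the two tests, and use $\phi_1(k)\le\tilde\epsilon(k)$.
2. Either condition implies that the first test found a word of $\Psi(C)$.
3. By Lemma 1, the probability that the checker stops at the first test with error above $\phi_1(0)=\epsilon$ is at most $\delta/2$. The learner fails with probability at most $\delta/2$.

If $\Psi(C)=\emptyset$, the first test always passes. $\square$

Items 1 and 2 are the conclusions of Theorem 2 of [1]. Item 3 is the improvement.

## 5. Case Studies

The cases considered here are analytical. We report no experiments.

### 5.1. Choice of the Depth

For fixed $d$, the size is $\tilde O(nm\ell)$ and the approximation factor is $\tilde O(\ell^{1/d})$, where $\tilde O$ hides powers of $\log N$. In particular, the size depends only polylogarithmically on $1/\epsilon$. So $\epsilon$ can be set far below the failure probability of the network at little cost in size.

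For $d=\lfloor(\log\ell)^{1/3}\rfloor$, both the approximation factor and the size overhead are

$$\exp\big(O((\log\ell)^{2/3}\log\log N)\big)=N^{o(1)} .$$

### 5.2. Leveled Automata under Product Distributions

A *leveled automaton*, or ordered branching program, has a separate set of states for each time $0,\dots,\ell$. Our output has this form once its sink is replaced by one state per level. So its size can be compared directly with that of a competitor from the same class.

**Corollary 1.** *Let $\mathcal D$ be a known product distribution on $\Sigma^\ell$. Let $s>\ell$, let $\eta$ be the least error of a leveled automaton with at most $s$ states, and put $N=\max\{4,s|\Sigma|/\epsilon\}$. In time quasi-polynomial in $N$ and polynomial in $\log(1/\delta)$, one can learn a leveled automaton with $sN^{o(1)}$ states whose error is at most $N^{o(1)}\eta+\epsilon$ with probability at least $1-\delta$.*

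**Proof.** The analysis uses only that $Q$ is deterministic, that its states determine their positions, and that $|Q|\le\bar n$. Take for $Q$ the optimal leveled automaton, extended by two states for each padding level. Run the algorithm with $\bar n=s+2\bar\ell\le2^{d+2}s$ and $d=\lfloor(\log\ell)^{1/3}\rfloor$. $\square$

### 5.3. Arbitrary Distributions

The bound of [1] holds for every distribution. Item 3 of Theorem 2 cannot be extended that far, whatever the approximation factor. This is a direct consequence of a known hardness result.

**Property 1** (From [5], Theorem 1.1). *Fix $\alpha>0$. Given labeled binary words of total size $M$, each of length $O(\log M)$, it is NP-hard to distinguish two cases: some acyclic DFA with $M^\alpha$ states is consistent with them, or every consistent DFA has at least $M^{1-\alpha}$ states.*

**Proposition 2.** *Suppose that a quasi-polynomial learner works for all explicitly listed distributions. Suppose also that, whenever $\mathrm{opt}_n=0$, it returns with probability $2/3$ a DFA with $(n\ell\log(2/\epsilon))^{O(1)}$ states and error at most $\epsilon$. Then every problem in NP has a randomized quasi-polynomial algorithm.*

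**Proof.** Let $\mathcal D$ be uniform on the words of Property 1, and let $F$ consist of the positive ones. Take $n=\lceil M^\alpha\rceil+1$ and $\epsilon=1/(M+2)$. In the first case, the learner returns with probability $2/3$ a consistent DFA with $M^{O(\alpha)}(\log M)^{O(1)}$ states. For small $\alpha$ and large $M$, this is less than $M^{1-\alpha}$. Consistency and size are easy to check, and no such DFA exists in the second case. $\square$

## 6. Related Work

The conversion of $k$ divergences into an error bound in [1] can be sharpened by inverting the binomial tail [6]. This improves the assessment of a given automaton, but not the automaton itself. Other methods based on $L^*$ extract DFA from RNN [7] or direct the extraction toward a property [8], and the behavior of $L^*$ on noisy targets is studied in [9]. These works do not bound the error of the output by that of the best small DFA.

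The closest learner with deterministic output that we know is due to Gopalan, Klivans and Meka [10]. Under product distributions, it learns a branching program for any function whose residuals have a small cover at each position, and the covering errors add up over the positions. We know of no earlier subexponential-time learner that combines polynomial output size with an approximation factor $\ell^{1-\Omega(1)}$ for arbitrary targets.

Stronger error guarantees are known for other kinds of hypotheses. Matrix product states are a linear analogue of leveled automata. They admit improper agnostic learning in polynomial time [11], and proper agnostic learning in time exponential in the squared bond dimension [12]. Those results rest on singular value truncation and do not produce deterministic automata. Gheorghiu [13] agnostically learns DNF formulas by circuits, using Cartesian products of sampled blocks. Our candidates are also averages over product sets, but they are used differently.

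Several ingredients of the proof have known ancestors. Backups at sampled points come from point-based value iteration [14], and convex combinations of nodes from stochastic finite-state controllers [15]. Replacing a mean by the average of a few samples is Maurey's empirical method [16]. Samples of geometrically increasing size, with the larger ones responsible for smaller regions, appear in least-element lists [17] and distance oracles [18]. Accepting recursive solutions by their gain per unit cost recalls the algorithm of Charikar et al. for directed Steiner trees [19].

## 7. Conclusions

We have shown that black-box property checking can return an error characterization that is close to the best one in both accuracy and unrolled size. No regularity assumption on the network or on the property is needed. The original test bound and the certainty of reported violations are preserved, and a correct network costs only one test.

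The result is theoretical. Its running time is quasi-polynomial, its logarithmic factors are large, and its output is unrolled in time. We leave open whether a constant approximation factor is possible with polynomially many states, and whether the guarantee of Theorem 1 can be achieved in polynomial time for every fixed $d$.
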